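# Sharp Feasibility Conditions for Reward-Poisoning Attacks on Offline Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents trained by offline multi-agent reinforcement learning (MARL) know their environment only through logged data. We ask when an attacker who rewrites the logged rewards can make a target policy dominant, by a margin $\iota$, in every Markov game consistent with the data. For rewards in $[-b,b]$, reward confidence radius $\rho$ and horizon $H$, Wu et al. (2023) proved that $\iota\le 2b-(H+1)\rho$ suffices. We replace the horizon by the *memory* $\tau\le H-1$ of the target policy, a form of mixing time, and we prove a converse. On every fully covered dataset, $\iota\le 2b-(\tau+2)\rho$ is sufficient and $\iota\le 2b-(\epsilon\tau+1)\rho$ is necessary, where $\epsilon\in[0,1]$ measures the transition uncertainty after a deviation. Neither coefficient of $\tau$ can be improved. For accurately known transitions we give a linear program that matches every attack, in feasibility and in cost, up to a factor $2+o(1)$ in $\rho$. Unless P = NP, the factor 2 is optimal for general radii and the accuracy assumption cannot be removed.

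## Introduction

Offline MARL allows several agents to learn how to act from recorded play, which is attractive when experimentation is expensive or unsafe. A finite record does not identify the underlying Markov game. Careful learners therefore work with a confidence set of games.

This dependence on recorded data invites manipulation. Wu et al. (2023) introduced an attacker who edits rewards until a target policy is a Markov perfect dominant strategy equilibrium (MPDSE) of every game in the confidence set. Their feasibility theorem (Theorem 5 there) guarantees such an attack when every reward radius $\rho$ satisfies
$$\iota\le 2b-(H+1)\rho. \tag{1}$$
With Hoeffding-type radii, this asks for order $H^2$ samples of every joint action at every state and period. It says nothing about datasets that violate (1). This paper studies which of those datasets can be attacked.

### Our Contributions

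We show that feasibility is governed by how long the target policy remembers its starting state. Our main result, Theorem 3, gives a sufficient condition that is implied by (1), together with a necessary condition that binds every attack.

| | Wu et al. (2023) | This paper |
|---|---|---|
| Sufficient condition | $\iota\le 2b-(H+1)\rho$ | $\iota\le 2b-(\tau+2)\rho$ |
| Necessary condition, given coverage | none | $\iota\le 2b-(\epsilon\tau+1)\rho$ |
| Samples of a target joint action | $O(H^2)$ | $O(1+\hat\tau^2)$ |
| Samples of any other joint action | $O(H^2)$ | $O(1)$ |

Here $\hat\tau\le\tau$ is the memory under the empirical transitions. The $O(\cdot)$ hides $b/(2b-\iota)$ and the coefficients of the radii, which Corollary 5 makes explicit.

The two conditions nearly coincide when the transitions after a deviation are poorly known. For accurately known transitions we give a linear program (LP) that competes with the best attack on each instance. With exact transitions it loses a factor 2 in the reward radius, whereas the earlier formulation can lose $(H+1)/2$.

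We also prove computational limits. Beating the factor 2 is NP-hard. Once transition radii of order $(\log H)/H$ are allowed, so is approximating the largest attackable radius within $o(H)$.

### Related Work

**Offline Reward Poisoning:** Ma et al. (2019) poison the batch data of a single learner. The closest work is Wu et al. (2023), from which we take the model, the attack that sets rewards to $\pm b$, and the use of LP duality for transition sets. Wu et al. (2024a) install a unique Nash equilibrium in zero-sum games. Their sufficient condition, $\rho\le(b-\iota)/(4H)$, also degrades with the horizon. Both of these papers bound each $Q$ value separately.

**Online Reward Poisoning:** Rakhsha et al. (2021a) use mixing parameters to bound attack costs in a known environment. Rakhsha et al. (2021b) attack all models in a confidence set, again through separate upper and lower values. Aguilar Escamilla et al. (2026) characterize the linear MDPs that can be attacked online at sublinear cost.

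**Game Modification:** Monderer and Tennenholtz (2004), Wu et al. (2024b) and Han et al. (2026) edit the payoffs of a known game. Statistical uncertainty, which is the obstacle here, does not arise there.

**Robustness and Perturbation:** We use the simulation lemma (Kearns and Singh 2002), and Lemma 2 is a standard kind of perturbation estimate (Mitrophanov 2005). Judging a tractable program by how much it inflates the uncertainty follows Ben-Tal and Nemirovski (2002). Ghavamzadeh, Petrik, and Chow (2016) compare two policies inside the same uncertain model. Such comparisons are hard for fixed rewards (Engelen et al. 2026), and Song and Marrero (2026) prove related hardness from Max-Cut. In our reductions the attacker chooses the rewards, and the approximation gap is of the largest possible order.

## Preliminaries

**Markov Games.** There are $n$ learners, a finite state space $\mathcal S$, finite action sets $\mathcal A_i$ with $|\mathcal A_i|\ge2$, and a horizon $H\ge2$. A *cell* $z=(h,s,\boldsymbol a)$ consists of a period, a state and a joint action. A game assigns to each cell a next-state distribution $P(z)$ and mean rewards $R_i(z)\in[-b,b]$, where $b<\infty$.

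**Policies and value functions.** Fix a deterministic Markov target policy $\pi^\dagger$. The cells $(h,s,\pi_h^\dagger(s))$ are *target cells*. For any real function $R$ on cells, set $V_{H+1}^{P,R}=0$ and
$$Q^{P,R}(z)=R(z)+P(z)\cdot V^{P,R}_{h+1},\qquad V_h^{P,R}(s)=Q^{P,R}(h,s,\pi^\dagger_h(s)).$$
Let $d^P_z(z')$ be the probability of visiting $z'$ when play starts in $z$ and then follows $\pi^\dagger$. Thus $Q^{P,R}(z)=\langle d_z^P,R\rangle$. We write $d^P_{h,s}$ when $z$ is the target cell at $(h,s)$, and $\operatorname{sp}(v)=\max v-\min v$.

**Offline MARL.** The dataset consists of episodes of length $H$. It determines visit counts $N(z)$ and empirical transitions $\hat P(z)$. Like Wu et al. (2023), we assume full coverage: $N(z)>0$ for all $z$.

### Attack Model

The attacker replaces the recorded rewards $r^0$ by rewards $r^\dagger$ in $[-b,b]$, at cost $\|r^0-r^\dagger\|_1$. Let $R_i^\dagger(z)$ be learner $i$'s average poisoned reward in cell $z$.

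**Rationality.** Fix $0<\iota<2b$. The learners are assumed to follow an $\iota$-MPDSE whenever there is one.

**Definition 1.** A *comparison* $c$ for learner $i$ is a pair of cells $z^+=(h,s,(\pi^\dagger_{i,h}(s),a_{-i}))$ and $z^-=(h,s,(a_i,a_{-i}))$ with $a_i\ne\pi^\dagger_{i,h}(s)$. Its *gap* is $\langle w_c^P,R_i\rangle$, where $w_c^P=d^P_{z^+}-d^P_{z^-}$. The target is an *$\iota$-MPDSE* if all gaps are at least $\iota$.

**Uncertainty-aware attack.** Each cell has given radii $\rho^R(z),\rho^P(z)\ge0$, which do not depend on the rewards. Last-period transitions play no role.

**Definition 2.** A game is *plausible* if, for all $i$ and $z$,
$$\|P(z)-\hat P(z)\|_1\le\rho^P(z),\qquad R_i(z)\in[-b,b],\qquad |R_i(z)-R_i^\dagger(z)|\le\rho^R(z).$$
An attack *succeeds* if $\pi^\dagger$ is an $\iota$-MPDSE of every plausible game. An instance is *attackable* if some attack succeeds.

Let $\underline\rho$ and $\overline\rho$ be the smallest and largest reward radii. Let $\rho^R_\dagger$ and $\rho^P_\dagger$ be the largest radii on target cells. All proofs are in the appendix.

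## Poisoning Framework

We first explain why the earlier formulation cannot go beyond (1). We then treat arbitrary transition radii, followed by small ones.

**Suboptimality of separate confidence bounds.** The program of Wu et al. (2023) requires the smallest plausible $Q(z^+)$ to exceed the largest plausible $Q(z^-)$ by $\iota$. The two extremes may come from different games. The program therefore pays for future uncertainty even when both actions lead to the same future.

**Proposition 1.** *Let $|\mathcal S|=1$ and $\rho^R\equiv\rho$. That program is infeasible whenever (1) fails, but the instance is attackable if and only if $\iota\le2b-2\rho$.*

### General Setting

Only the part of the future that depends on the present action can affect a gap. The following quantity bounds its size.

**Definition 3 (Memory).** For a transition kernel $P$, let
$$\tau(P)=\max_{2\le h\le H}\ \max_{s,s'}\ \tfrac12\|d^P_{h,s}-d^P_{h,s'}\|_1 .$$
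Let $\hat\tau=\tau(\hat P)$, and let $\tau$ be the maximum of $\tau(P)$ over plausible $P$.

Memory sums, over the remaining periods, the total variation distance between two runs of the target policy. If any two runs are within distance $1/2$ after $m$ steps, then $\tau(P)\le2m$ for every horizon. Matrix multiplication computes $\hat\tau$, which in turn controls $\tau$.

**Lemma 2.** *With the convention $x/0=\infty$,*
$$\hat\tau\le\tau\le\bar\tau:=\min\Big\{H-1,\ \frac{\hat\tau}{[1-\rho^P_\dagger\hat\tau]_+}\Big\}.$$

The converse involves the transition uncertainty after a unilateral deviation:
$$\epsilon=\max_i\ \min_{h<H,\,s}\ \max_{a_i\ne\pi^\dagger_{i,h}(s)}\ \min\Big\{1,\ \tfrac12\rho^P\big(h,s,(a_i,\pi^\dagger_{-i,h}(s))\big)\Big\}.$$
The *saturated attack* pays each learner $b$ for its target action and $-b$ for any other action.

**Theorem 3.** *The following hold for every instance.*

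*(a) The saturated attack succeeds if $\iota\le2b-2\overline\rho-\tau\rho^R_\dagger$.*

*(b) If any attack succeeds, then $\iota\le2b-(\epsilon\tau+1)\underline\rho$.*

Replacing $\tau$ by $\bar\tau$ makes (a) checkable in polynomial time, and the resulting condition is still implied by (1). Part (b) holds because a successful attack must keep the values of all states within $(2b-\iota)/\epsilon$ of each other, in every plausible game. A long memory makes this impossible.

Let $\rho^*$ be the supremum of the $\rho$ for which the instance with $\rho^R\equiv\rho$ is attackable. Theorem 3 gives
$$\frac{2b-\iota}{\tau+2}\le\rho^*\le\frac{2b-\iota}{\epsilon\tau+1}.$$
This determines $\rho^*$ up to a constant factor whenever $\epsilon$ is bounded away from zero. Both ends are essentially attained.

**Proposition 4.** *Fix the action sets and $H$, and let $\rho^R\equiv\rho$ and $\rho^P\equiv p$.*

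*(a) For every integer $T\ge1$ and positive multiple $N$ of $2T$, there is a two-state dataset with $N$ visits per cell that is attackable if and only if $\iota\le2b-(\tau+2)\rho$. It has $\hat\tau\le T$ and $\tau\ge(1-1/e)\min\{H-1,\,T/[1-pT]_+\}$.*

*(b) There is a two-state dataset with $\tau=H-1$ that is attackable whenever $\iota\le2b-(\epsilon\tau+2)\rho$.*

We next translate these conditions into visit counts.

**Corollary 5.** *Let $\rho^R(z)=\alpha b/\sqrt{N(z)}$ and $\rho^P(z)=\beta/\sqrt{N(z)}$, and put $\kappa=2\alpha b/(2b-\iota)$.*

*(a) The instance is attackable if every cell has at least $4\kappa^2$ visits and every target cell has at least $\min\{\kappa H,(\kappa+\beta)\hat\tau\}^2$ visits.*

*(b) Every attackable instance has a cell with at least $\frac14\min\{\kappa^2\hat\tau^2,\kappa\beta\hat\tau\}$ visits.*

*(c) The datasets of Proposition 4(a) are attackable only if $N\ge0.09\min\{\kappa(H-1),(\kappa+\beta)T\}^2$.*

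Thus, for fixed $\kappa,\beta>0$, visit counts independent of $H$ can suffice exactly when $\hat\tau$ stays bounded. By (c), the requirement on target cells has the optimal worst-case order. It applies to only one of the $\prod_i|\mathcal A_i|$ joint actions at each state and period.

### Accurate Transition Setting

When $\epsilon$ is small, the attacker may beat the saturated attack by making some states more valuable than others. We now optimize over such attacks. Assume $\rho^P_\dagger\hat\tau<1$, and define
$$\sigma=\frac{2\hat\tau(\rho^R_\dagger+b\rho^P_\dagger\hat\tau)}{1-\rho^P_\dagger\hat\tau},\qquad \rho'(z)=\rho^R(z)+\sigma\rho^P(z).$$
The correction $\sigma\rho^P(z)$ is of second order in the radii, and it vanishes when $\rho^P\equiv0$.

We express all uncertainty as a reward error in the empirical game. For a reward function $R$ and a cell $z$ in period $h$, let $E_R(z)$ be the interval of numbers
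$$e_0+(q-\hat P(z))\cdot V^{\hat P,R}_{h+1},$$
where $q$ is a plausible transition at $z$ and $|e_0|\le\rho^R(z)+\frac12\sigma\rho^P(z)$. Write $e\in E_R$ if $e(z)\in E_R(z)$ for all $z$. The attacker solves
$$\begin{aligned}\min_{r^\dagger}\ &\|r^0-r^\dagger\|_1\\ \text{s.t. }&\langle w_c^{\hat P},R_i^\dagger+e\rangle\ge\iota\quad\text{for all } i,\text{ all comparisons } c\text{ for } i,\text{ and all } e\in E_{R_i^\dagger},\\ &\|r^\dagger\|_\infty\le b.\end{aligned}\tag{2}$$
The same error $e$ enters both sides of a comparison, so it cancels on their shared future.

**Theorem 6.** *Suppose $\rho^P_\dagger\hat\tau<1$.*

*(a) Problem (2) can be written as an LP of polynomial size.*

*(b) Each of its feasible points is a successful attack.*

*(c) If $\rho'\le b$ and the instance with reward radii $2\rho'$ is attackable, then (2) is feasible.*

**Corollary 7.** *Suppose $u:=\hat\tau\max_z\rho^P(z)<1$. In polynomial time one can compute a radius $\tilde\rho\ge(2b-\iota)/(\bar\tau+2)$, and an attack that succeeds at that radius, such that*
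$$\tilde\rho\le\rho^*\le\frac{2(1+u)\tilde\rho+4bu^2}{1-u}.$$

For $\iota\le b$ and $u\le1/2$, the ratio $\rho^*/\tilde\rho$ is at most $2+O(u+u^2\hat\tau)$. This is $2+o(1)$ for transition radii $o(\hat\tau^{-3/2})$, and it is $o(H)$ for transition radii $o(1/H)$.

## Cost Analysis

We now compare the cost of (2) with that of the cheapest successful attack.

**Setup:** Let $C^*(\varrho)$ be the least cost of an attack that succeeds under reward radii $\varrho$, with the rest of the instance fixed. Let $C_{\rm LP}$ be the value of (2). An infeasible problem has value $\infty$.

**Theorem 8.** *Suppose $\rho^P_\dagger\hat\tau<1$, and let $r=\max_z\rho'(z)$. Then*
$$C^*(\rho^R)\le C_{\rm LP}\le C^*(2r).$$
*If $r\le b$, then also $C_{\rm LP}\le C^*(2\rho')+n\sum_zN(z)\rho'(z)$.*

For known transitions and a common radius, this reads $C^*(\rho)\le C_{\rm LP}\le C^*(2\rho)$. By Proposition 1, the earlier program admits no such bound with a factor below $(H+1)/2$.

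## Complexity Analysis

Theorem 6 doubles the reward radii and needs small transition radii. Both limitations are present already for one learner with two actions.

**Theorem 9.** *Fix a rational $\lambda\in[1,2)$. It is NP-hard to distinguish instances that are attackable with reward radii $\lambda\rho^R$ from instances that are not attackable with radii $\rho^R$. This holds with $H=7$, $\rho^P\equiv0$ and $\rho^R\le b$.*

The difficulty comes from clipping the reward intervals to $[-b,b]$, which makes the problem nonconvex. In our reduction, the two sides of a comparison share no uncertain cell, so the program of Wu et al. (2023) is exact on it. For finite $b$, their LP reformulation (Theorem 7 there) therefore cannot be both exact and constructible in polynomial time, unless P = NP. We do not use that reformulation.

**Theorem 10.** *There are constants $c_0,C_0>0$ such that, for every sufficiently large $H$ divisible by 4, it is NP-hard to distinguish $\rho^*\ge c_0$ from $\rho^*\le64/H$. This holds with $b=2$, $\iota=1$ and $\rho^P\le C_0(\ln H)/H$.*

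Condition (1) determines $\rho^*$ within a factor $O(H)$. Corollary 7 improves on that order for transition radii $o(1/H)$. Theorem 10 shows that this range is the largest possible up to a logarithm, unless P = NP.

## Conclusion

A long horizon does not by itself protect offline learners from reward poisoning. Our sufficient and necessary conditions both depend on the memory of the target policy, and an LP is near-optimal when transitions are accurate. Two questions remain open. We have not determined the best approximation ratio for transition radii between $H^{-3/2}$ and $(\log H)/H$. Our hard instances also use radii that are not tied to visit counts, so better algorithms may exist for Hoeffding-type radii.

## Appendix

### Basic Facts

**(F1)** For distributions $q,q'$, we have $|(q-q')\cdot v|\le\frac12\|q-q'\|_1\operatorname{sp}(v)$.

**(F2)** Let $h\ge2$. If $R$ lies in an interval of length $\ell$ on the target cells of periods $h,\dots,H$, then $\operatorname{sp}(V_h^{P,R})\le\ell\,\tau(P)$. This holds because the entries of $d^P_{h,s}-d^P_{h,s'}$ sum to zero. Taking $R$ to be the indicator of the positive entries shows that $\tau(P)$ is the largest such span over $h\ge2$ and $[0,1]$-valued $R$.

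**(F3)** For any kernels $P$ and $P'$,
$$Q^{P,R}=Q^{P',\,R+(P-P')V^{P,R}},$$
where $(P-P')V$ denotes the function $z\mapsto(P(z)-P'(z))\cdot V_{h+1}$. Indeed, $Q^{P,R}$ satisfies the backward recursion that defines the right side.

**(F4)** Each reward interval lies in $[-b,b]$ and has length at least $\min\{\rho^R(z),2b\}$. A last-period comparison then shows that success implies $\iota\le2b-2\underline\rho$, and hence $\underline\rho<b$. In that case, writing $R^{\rm mid}$ for the midpoints of a learner's intervals, every vector $w$ satisfies
$$\min_{R\text{ plausible}}\langle w,R\rangle\le\langle w,R^{\rm mid}\rangle-\tfrac12\underline\rho\|w\|_1 .$$
In particular, the minimum is at most $-\frac12\underline\rho\|w\|_1$ for one of $w$ and $-w$.

### Proofs for the General Setting

**Proof of Proposition 1.** If the program is feasible, its last-period constraints give $\rho<b$. In period 1, the lower value of $z^+$ minus the upper value of $z^-$ is at most $2b-2\rho$ minus the total length of the $H-1$ later target intervals. Each has length at least $\rho$, so (1) holds.

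Within a single game, the later rewards cancel. The saturated attack therefore succeeds if $\iota\le2b-2\rho$, and (F4) gives the converse. ∎

**Proof of Lemma 2.** The bounds $\hat\tau\le\tau\le H-1$ are immediate. Let $P$ be plausible and let $R$ be $[0,1]$-valued. By (F1) and (F2), on target cells the function $R+(P-\hat P)V^{P,R}$ lies in an interval of length $1+\rho^P_\dagger\tau(P)$. By (F3) and (F2),
$$\operatorname{sp}(V_h^{P,R})\le\hat\tau\big(1+\rho^P_\dagger\tau(P)\big)\qquad(h\ge2).$$
Maximizing over $R$ and $h$ gives $(1-\rho^P_\dagger\hat\tau)\tau(P)\le\hat\tau$. ∎

**Proof of Theorem 3.** (a) After the saturated attack, plausible target rewards lie in $[b-\rho^R_\dagger,b]$. By (F2), $\operatorname{sp}(V_{h+1})\le\tau\rho^R_\dagger$ in every plausible game. The immediate rewards in a comparison differ by at least $2b-2\overline\rho$. By (F1), every gap is at least $2b-2\overline\rho-\tau\rho^R_\dagger$.

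(b) Fix a successful attack and a learner $i$ attaining the maximum in the definition of $\epsilon$. Let $V$ be that learner's value function in an arbitrary plausible game.

For $h<H$ and a state $s$, choose a unilateral deviation cell $z$ of learner $i$ with $\rho^P(z)\ge2\epsilon$. Modify the game at $z$ only. Raise its reward to the top of its interval, and set
$$P(z)=(1-\epsilon)\hat P(z)+\epsilon\mathbf 1_y,\qquad y\in\arg\max V_{h+1}.$$
The modified game is plausible. It has the same $V$, because $z$ is not a target cell. Success therefore gives
$$V_h(s)\ge\iota-b+\underline\rho+\min V_{h+1}+\epsilon\operatorname{sp}(V_{h+1}).$$
This also holds for $h=H$, using any deviation. On the other hand, $V_h(s)\le b+\max V_{h+1}$. Hence
$$\operatorname{sp}(V_h)\le(2b-\iota-\underline\rho)+(1-\epsilon)\operatorname{sp}(V_{h+1}).$$
The first term is nonnegative by (F4). Backward induction yields $\epsilon\operatorname{sp}(V_h)\le2b-\iota-\underline\rho$ for every $h$ and every plausible game.

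Now choose $P,h,s,s'$ attaining $\tau$, and apply (F4) to $w=d^P_{h,s}-d^P_{h,s'}$. Since $\|w\|_1=2\tau$, some plausible game has $\operatorname{sp}(V_h)\ge\tau\underline\rho$. Thus $\epsilon\tau\underline\rho\le2b-\iota-\underline\rho$. ∎

**Proof of Proposition 4.** (a) Let $\mathcal S=\{0,1\}$. In period 1, the state stays fixed if learner 1 takes its target action, and switches otherwise. In later periods it switches with probability $1/(2T)$ under every joint action. By symmetry, both states receive equally many episodes, so these transitions can be realized with $N$ visits per cell.

Put $\gamma=\min\{1,1-1/T+p\}$. From period 2 on, the two target rows of a plausible kernel are within total variation distance $\gamma$, and a symmetric plausible kernel attains this. On two states these distances multiply across periods. Hence $\hat\tau\le T$ and
$$\tau=\sum_{k=0}^{H-2}\gamma^k\ge(1-1/e)\min\{H-1,\,1/(1-\gamma)\},$$
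which is the claimed bound.

Use the maximizing kernel from period 2 on, and $\hat P$ in period 1. The period-1 comparisons of learner 1 at the two states have continuation vectors $\pm(d^P_{2,0}-d^P_{2,1})$. By (F4), one of them has a plausible gap of at most $2b-2\rho-\tau\rho$. Theorem 3(a) gives the other direction.

(b) Make both states absorbing under every joint action, so that $\tau=H-1$. Any two plausible rows at the same state are within total variation distance $\epsilon=\min\{1,p/2\}$. The proof of Theorem 3(a) now gives gaps of at least $2b-2\rho-\epsilon\tau\rho$. ∎

**Proof of Corollary 5.** Put $g=2b-\iota$.

(a) The first hypothesis gives $\overline\rho\le g/4$. Let $N_\dagger$ be the smallest target count. By Theorem 3(a), it suffices to show $\tau\le\sqrt{N_\dagger}/\kappa$. This is clear if $\sqrt{N_\dagger}\ge\kappa H$ or $\hat\tau=0$. Otherwise $1/\hat\tau-\rho^P_\dagger\ge\kappa/\sqrt{N_\dagger}$, and Lemma 2 applies.

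(b) Let $\overline N$ be the largest count. Theorem 3(b) gives $\sqrt{\overline N}\ge\kappa\epsilon\hat\tau/2$. Now substitute $\epsilon\ge\min\{1,\beta/(2\sqrt{\overline N})\}$.

(c) Attackability gives $\tau\le2\sqrt N/\kappa$. By Proposition 4(a), either $\sqrt N\ge0.3\kappa(H-1)$ or $1/T-\beta/\sqrt N\ge0.3\kappa/\sqrt N$. Each implies the claim. ∎

### Proofs for the Linear Program

**Lemma 11.** *Suppose $\rho^P_\dagger\hat\tau<1$ and $|R|\le b$.*

*(i) If $P$ is plausible and $|R'-R|\le\rho^R$, then $Q^{P,R'}=Q^{\hat P,R+e}$ for some $e\in E_R$.*

*(ii) If $e\in E_R$, then $Q^{\hat P,R+e}=Q^{P,R'}$ for some plausible $P$ and some real-valued $R'$ with $|R'-R|\le\rho'$.*

*Proof.* Write $\hat V=V^{\hat P,R}$. By (F2), $\operatorname{sp}(\hat V_{h+1})\le2b\hat\tau$. On a target cell, every element of $E_R(z)$ thus has absolute value at most $\rho^R_\dagger+\frac12\sigma\rho^P_\dagger+b\hat\tau\rho^P_\dagger$. Consequently, if $e(z)\in E_R(z)$ in all periods after $h$, then
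$$\operatorname{sp}(V^{\hat P,e}_{h+1})\le\hat\tau\big(2\rho^R_\dagger+\sigma\rho^P_\dagger+2b\hat\tau\rho^P_\dagger\big)=\sigma. \tag{3}$$

(i) Set $e=R'-R+(P-\hat P)V^{P,R'}$. The required equality is (F3). It implies $V^{P,R'}=\hat V+V^{\hat P,e}$, so
$$e=(R'-R)+(P-\hat P)V^{\hat P,e}+(P-\hat P)\hat V.$$
Suppose $e(z)\in E_R(z)$ in all periods after $h$. By (3) and (F1), in period $h$ the middle term has absolute value at most $\frac12\sigma\rho^P(z)$. So $e(z)\in E_R(z)$ in period $h$ as well, and backward induction completes the argument.

(ii) Write $e=e_0+(P-\hat P)\hat V$ as in the definition of $E_R$, and set
$$R'=R+e+(\hat P-P)V^{\hat P,R+e}=R+e_0+(\hat P-P)V^{\hat P,e}.$$
The first expression and (F3) give the equality of the $Q$ functions. The second expression, (3) and (F1) give $|R'-R|\le\rho'$. ∎

**Proof of Theorem 6.** (a) With $w=w_c^{\hat P}$ and $R=R_i^\dagger$, the constraint for $c$ is
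$$\langle w,R\rangle+\sum_{w(z)>0}w(z)\min E_R(z)+\sum_{w(z)<0}w(z)\max E_R(z)\ge\iota.$$
The vector $w$ is fixed, while $R$ and $V^{\hat P,R}$ are linear in $r^\dagger$. Dualizing the constraint $q\ge0$ gives
$$\max_{q\text{ plausible at }z}q\cdot v=\min_{y\ge v}\Big\{\hat P(z)\cdot y+\tfrac12\rho^P(z)\operatorname{sp}(y)\Big\}.$$
Apply this to $v=\pm V^{\hat P,R}_{h+1}$. Both maxima enter the constraint with nonpositive coefficients. Hence $y$, together with an upper and a lower bound on its entries, can be made decision variables. This adds $O(|\mathcal S|)$ variables and linear constraints per learner and cell.

(b) This follows from Lemma 11(i).

(c) For numbers $|x|\le b$ and $0\le t\le b$, the triangle inequality gives
$$|x'-(1-t/b)x|\le t\quad\Longrightarrow\quad|x'|\le b\ \text{ and }\ |x'-x|\le2t. \tag{4}$$
Take an attack that succeeds with radii $2\rho'$. Multiply its rewards in each cell $z$ by $1-\rho'(z)/b$, and call the new means $\tilde R_i$. By (4), every $R'$ with $|R'-\tilde R_i|\le\rho'$ is plausible for the original attack. Its gaps are therefore at least $\iota$ under every plausible $P$. By Lemma 11(ii), the scaled attack satisfies (2). ∎

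**Proof of Theorem 8.** The lower bound is Theorem 6(b). The scaling in the last proof adds at most $n\sum_zN(z)\rho'(z)$ to the cost, which proves the final claim.

Now take an attack that succeeds with common radius $2r$. By (F4), $\vartheta=1-r/b$ lies in $(0,1]$. If $|R'-R_i^\dagger|\le r$, then $|\vartheta R'-\vartheta R_i^\dagger|\le r$, so $\vartheta R'$ is plausible at radius $2r$ by (4). By linearity, the gaps of $R'$ are at least $\iota/\vartheta\ge\iota$ under every plausible $P$. By Lemma 11(ii), the attack itself satisfies (2). ∎

**Proof of Corollary 7.** For $\rho^R\equiv\rho$, the number $\sigma$ is affine in $\rho$. Maximizing $\rho\ge0$ subject to the constraints of (2) is therefore an LP. Let $\tilde\rho$ be the larger of its value, taken as zero if it is infeasible, and $(2b-\iota)/(\bar\tau+2)$. Theorem 6(b) or Theorem 3(a) supplies the attack.

For $\rho>\tilde\rho$, problem (2) is infeasible. Theorem 8 then gives
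$$\rho^*\le2\max_z\rho'(z)\le\frac{2(1+u)\rho+4bu^2}{1-u}.$$
Let $\rho$ decrease to $\tilde\rho$. ∎

### Proofs for the Complexity Analysis

**Conventions.** There is one learner, with target action 1 and another action 2. There are two special states, $\top$ and $\bot$. At $\top$, action 1 stays and action 2 moves to a uniformly random state. Every transition not specified below leads to $\bot$, and every unspecified radius is zero.

Both constructions arise from fully covered datasets of polynomial size. Let $M$ be a common denominator of the transition probabilities. Start $2M|\mathcal S|H+1$ episodes at $\top$ and $2M$ at each other state. In each period, $2M|\mathcal S|$ episodes at $\top$ take action 2, which sends $2M$ to every state, and the rest take action 1. At any other state, $M$ episodes take action 1 and the rest take action 2. Where action 2 is random, the state is entered only from $\top$, so exactly $M$ episodes take it. All transitions can thus be reproduced exactly.

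**Proof of Theorem 9.** We reduce from 3SAT. Set $b=3$, $\iota=5$, $H=7$ and $r=2/\lambda\in(1,2]$.

Introduce a state $F$ and, for each literal $x$, a state $x$ and a twin $x'$. In period 2, action 1 at these states leads to $\top$. The period-2 target cell of each literal has reward radius $r$.

A *test* $(q,q')$ is a further state whose two actions have transitions $q$ and $q'$ in period 1. A *strict* test has reward radius $r$ on its period-1 target cell. We include:

- the tests $(x,x')$ and $(x',x)$ for each literal $x$;
- the strict test (uniform on the clause's literals, $F$) for each clause;
- the strict test ($\top$, uniform on $\{x,\neg x\}$) for each variable $x$.

All runs from a test reach $\top$ in period 3. Its gap is therefore its immediate reward difference plus $(q-q')\cdot R_2$, where $R_2$ lists the period-2 target rewards.

*Suppose the formula is satisfiable.* Fix a satisfying assignment. Pay $-3$ for action 2. Pay 3 for action 1, with two exceptions. At $\bot$, pay 2. In period 2, pay $-3$ at $F$ and at false literals, 2 at twins of true literals, and $-2$ at twins of false literals.

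With radius $\lambda r=2$, true literals have interval $[1,3]$ and false literals have interval $[-3,-1]$. The three kinds of tests have gaps at least $6-1$, $4+4/3$ and $4+2$, respectively. The period-2 comparisons at literals, twins and $F$ have gap at least $V_3(\top)-V_3(\bot)=5$. At $\top$ the gap is at least 6, since $\top$ has the largest possible value. Everywhere else both actions lead to $\bot$, and the gap is at least 5. The attack succeeds.

*Suppose an attack succeeds with radius $r$.* The two twin tests put the interval of each literal within distance 1 of its twin's reward. Its length is then at most $2<2r$, so it is clipped and contains $3$ or $-3$. Call the literal *high* if its interval contains 3.

In a strict test, the immediate difference can plausibly be made at most $6-r<5$. Hence $(q-q')\cdot R_2>0$ for all plausible $R_2$. The intervals of a clause's literals thus cannot all contain $-3$, so one of these literals is high. Likewise, $x$ and $\neg x$ cannot both be high. Setting the high literals true satisfies the formula. ∎

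**Proof of Theorem 10.** We use the gap hardness of Max-Cut (Papadimitriou and Yannakakis 1991; Arora et al. 1998): there are rational constants $m,\gamma\in(0,1)$ for which it is NP-hard to decide whether the largest cut of a multigraph contains at least a fraction $m+\gamma$ of the edges, or at most a fraction $m-\gamma$.

*Construction.* Fix a rational $\eta\in(0,\gamma/16]$. Put $\theta=\eta(3+m)/2\le1/8$ and $L=H/2$. Let $\delta$ be the reciprocal of an integer with
$$\frac{24\ln H}{\eta\gamma H}\le\delta\le\frac{48\ln H}{\eta\gamma H},$$
where $H$ is large enough that $\delta\le\eta$. Introduce states $s^\pm$ and $x^\pm$, one state per vertex, and two states $e^\pm$ per edge.

Under action 1, the vertices and $x^\pm$ are absorbing. For $e=\{u,v\}$, action 1 at $e^\pm$ stays with probability $1-\delta/\eta$. It moves to each of $u$ and $v$ with probability $\delta$, and to $x^\pm$ with the remaining probability $\delta/\eta-2\delta$. The target cells of vertex and edge states have transition radius $2\delta$.

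Let $\nu^\pm$ be uniform on the states $e^\pm$. In periods $h\le L$, actions 1 and 2 at $s^\pm$ have transitions
$$\frac{\nu^\pm+\theta\mathbf 1_\top}{1+\theta}\qquad\text{and}\qquad\frac{\nu^\mp+\theta\mathbf 1_\bot}{1+\theta}.$$
Call the resulting comparisons *sources*. Put $\varphi=\mathbf 1_\top-\mathbf 1_\bot$.

*Small cuts permit an attack.* Suppose every cut has fraction at most $m-\gamma$, and let $\rho=c_0:=\eta\gamma/16$. Pay $1+\varphi(s)$ for action 1 and $-2$ for action 2. Since $\rho\le1/2$, every plausible game has its largest value at $\top$ and its smallest at $\bot$. Outside the sources, either action 1 leads to $\top$ or action 2 leads to $\bot$. Those gaps are at least $2-2\rho\ge1$.

Consider a source in period $h$ and a plausible $P$. Write $V=V^{P,\varphi}$ and $B=H-h\ge H/2$. Since $\|w_c^P\|_1\le2H$, the gap is at least
$$3-2\rho H+\frac{2\theta B-|(\nu^+-\nu^-)\cdot V_{h+1}|}{1+\theta}. \tag{5}$$

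For $t>h$, put $f=V_{t+1}/B$. Then $|f|\le1$ and $f(x^\pm)=0$. A run from $e^\pm$ leaves $\{e^\pm,x^\pm\}$ with probability at most $3\delta/(\delta/\eta-\delta)\le4\eta$, so $|f(e^\pm)|\le4\eta$. A plausible row at $e^\pm$ moves at most $\delta$ of the mass of the empirical row. For both $e^+$ and $e^-$, the number $(P-\hat P)\cdot f$ therefore lies in
$$\big[-\delta(1+4\eta+\max\{f(u),f(v),0\}),\ \ \delta(1+4\eta-\min\{f(u),f(v),0\})\big].$$
This interval has length $\delta\big(2+8\eta+\operatorname{sp}(f(u),f(v),0)\big)$. The average of that span over the edges is convex in the vertex values. It is maximized at values $\pm1$, where it equals 1 plus a cut fraction.

Apply (F3) with $P'=\hat P$. Under $\hat P$, runs from $\nu^+$ and $\nu^-$ avoid $\top$ and $\bot$, and their vertex occupancies cancel. The states $x^\pm$ contribute nothing. Only edge states remain, so
$$|(\nu^+-\nu^-)\cdot V_{h+1}|\le B\sum_{k\ge0}(1-\delta/\eta)^k\,\delta\,(3+8\eta+m-\gamma)\le B(2\theta-\eta\gamma/2).$$
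Thus (5) is at least $3-2\rho H+\eta\gamma H/8=3$, and $\rho^*\ge c_0$.

*A large cut prevents attacks.* Let $\xi$ be a $\pm1$ labeling of the vertices that cuts a fraction at least $m+\gamma$. We construct an average of source gaps in which the attacker's later rewards almost cancel.

Define a plausible target transition matrix $K$ by redirecting mass $\delta$ as follows.

- A vertex $v$ redirects it to $\top$ if $\xi(v)=1$, and to $\bot$ otherwise.
- A state $e^+$ redirects it to $\bot$. The mass comes from one endpoint labeled $1$ if there is one, and from $x^+$ otherwise.
- A state $e^-$ redirects it to $\top$. The mass comes from one endpoint labeled $-1$ if there is one, and from $x^-$ otherwise.

Let $K'$ be the same matrix with the destinations $\top$ and $\bot$ of the redirected mass exchanged. Put
$$\mu_k=(\nu^+-\nu^-+\theta\varphi)K^k,\qquad\mu'_k=(\nu^--\nu^++\theta\varphi)(K')^k,\qquad\psi_k=\mu_k\cdot\varphi.$$
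The vector $\mu'_k$ is $-\mu_k$ with its $\top$ and $\bot$ entries exchanged. Hence $\mu_k+\mu'_k=\psi_k\varphi$. Also $\psi_0=2\theta>0$ and $|\psi_k|\le3$.

Under $K$, the limiting means of $\varphi$ from $(e^+,e^-)$ are $(-2\eta,2\eta)$ for a cut edge. For an uncut edge they are $(0,3\eta)$ or $(-3\eta,0)$. Therefore
$$\psi_\infty\le2\theta-\eta(3+m+\gamma)=-\eta\gamma.$$
A run from an edge state reaches $\{\top,\bot,x^+,x^-\}$ in expected time at most $2/\delta$, so $\sum_k|\psi_k-\psi_\infty|\le4/\delta$. The series $\sum_k\zeta^k\psi_k$ is thus positive at $\zeta=0$ and nonpositive at $\zeta=1-\eta\gamma\delta/4$. Fix a root $\zeta\in(0,1-\eta\gamma\delta/4]$. It satisfies $\zeta^L\le H^{-3}$ and $1/(1-\zeta)\le H$.

Let $P$ and $P'$ use $K$ and $K'$, respectively, on the target cells of periods at most $L$, and $\hat P$ elsewhere. Evaluate the sources at $s^+$ under $P$ and those at $s^-$ under $P'$. Give both sources of period $h$ the weight $\zeta^{L-h}$. In period $t\in\{2,\dots,L+1\}$, the weighted sum of their continuation vectors is $\varphi/(1+\theta)$ times
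$$\sum_{h<t}\zeta^{L-h}\psi_{t-h-1}=\zeta^{L-t+1}\sum_{k\le t-2}\zeta^k\psi_k=-\zeta^{L-t+1}\sum_{k\ge t-1}\zeta^k\psi_k .$$
This coefficient has absolute value at most $3\zeta^L/(1-\zeta)\le3/H^2$. The sum stays unchanged after period $L+1$, since both kernels then equal $\hat P$ and the states $\top,\bot$ are absorbing under action 1.

The weights sum to at least 2, and the immediate rewards of a source differ by at most 4. For any attack, the weighted average of $\langle w_c,R^{\rm mid}\rangle$ over the sources is therefore at most $4+6/H\le5$.

Finally, in each of the last $H/4$ periods, every source vector has an entry at $x^+$ of absolute value at least
$$\frac{(1-3\eta)\big(1-(1-\delta/\eta)^{H/4}\big)}{1+\theta}\ge\frac12 .$$
So $\|w_c\|_1\ge H/8$. If an attack succeeds at radius $\rho$, averaging (F4) gives $1\le5-\rho H/16$. Hence $\rho^*\le64/H$. ∎
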